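\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sk}{\mathsf{skip}}

\begin{document}

\title{\textbf{Iterative Programming of Binary Memory Cells in Parallel Rounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noisy memory cell can be read after it is programmed, and then programmed
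again. Horovitz, Yaakobi, En Gad, and Bruck asked how many bits can be stored
in this way under constraints on the average and the maximum delay. They
optimized over schemes that retry each cell separately, and left parallel
programming open. We solve the parallel problem for cells with two states.
Every cell in use is visited $T$ times, in an arbitrary order that is fixed in
advance. It is programmed on its first visit, and on later visits the writer
decides what to do from everything read so far. We give a single-letter formula
for the capacity for every $T$, every average delay, and every sequence of
programming channels with finite input and binary output. For the BSC with
crossover probability $p$, the formula reduces to a maximum over one parameter,
and we determine exactly when it beats separate retries. There is no gain for
$p\le1/5$. There is a strict gain for $1/3\le p\le1/2$ and every finite
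$T\ge2$, whenever the average delay is too small to give all cells their full
retries. For the $Z$ channel with unbounded $T$, there is a gain at some
average delay if and only if $p>1/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Writing to a flash or phase-change memory is an unreliable operation. The
controller therefore alternates between programming pulses and reads, and
repeats the pulse on the cells that missed their value. Additional pulses lower
the error rate, but they cost time and energy. It is thus natural to ask how
much information can be stored with a given budget of pulses.

The usual model treats a programming attempt as one use of a discrete
memoryless channel, whose output replaces the content of the cell and is seen
by the writer. The budget has two parts: an \emph{average delay} $D$, which
bounds the mean number of attempts per cell, and a \emph{maximum delay} $T$.
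Rewritable channels of this kind were studied by Lastras-Monta\~no
\emph{et al.}~\cite{LFMS14} and, for discrete alphabets, by Bunte and
Lapidoth~\cite{BL10,BL11}.

This paper builds on the work of Horovitz, Yaakobi, En Gad, and
Bruck~\cite{HYEB19}. In their schemes a cell is either left unused, or is
retried until it holds its codeword symbol or a preset number of attempts runs
out. They found the best such scheme for the binary erasure channel (BEC) and,
following~\cite{BL10}, for the binary symmetric channel (BSC). For crossover
probability $p$ its rate is
\begin{equation}\label{eq:old}
F_1(BSC(p),D,T)=\min\Big\{1,\frac{D}{D_T}\Big\}\big(1-h(p^T)\big),
\end{equation}
where $D_t=(1-p^t)/(1-p)$ and $h$ is the binary entropy
function~\cite[Cor.~5]{HYEB19}. They also treated the $Z$ channel, and error
probabilities that vary between attempts. Both there and in the journal
version~\cite{HYEB22}, the cells are programmed one at a time. Parallel
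programming is listed in~\cite{HYEB19} as an open problem.

A writer that works in parallel rounds sees all the cells before it reprograms
any of them. It may therefore abandon its codeword in favor of another codeword
for the same message, which lies closer to the present content of the memory.
For two rounds this idea is due to Weissman~\cite{W10}. His capacity theorem
for channels with action-dependent states, which extends that of Gelfand and
Pinsker~\cite{GP80}, covers a single rewrite, and he applied it to the BSC.
Kittichokechai, Oechtering, and Skoglund~\cite{KOS12} studied more stages when
the reader must also recover the channel inputs, and obtained inner and outer
bounds for three or more stages. We know of no earlier capacity formula for
three or more rounds. The difficulty is in the converse. From the third round
on, the treatment of one cell can depend on the rewrite noise of another, and
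then the usual choice of auxiliary variable violates the required Markov
condition.

We determine the capacity for every $T$ when the cells have two states
(Theorem~\ref{thm:main}). The converse holds for any order of visits that is
fixed in advance, so it covers sequential programming, parallel programming,
and every interleaving of the two. For the BSC, the optimum~\eqref{eq:old} is
replaced by
\begin{multline}\label{eq:new}
\max_{0\le\delta\le p}\ \min\Big\{1,\frac{D}{1+\delta D_{T-1}}\Big\}\\
\cdot\big(1-h(p)+h(\delta)-h(p^{T-1}\delta)\big).
\end{multline}
The choice $\delta=p$ gives~\eqref{eq:old}, and Corollary~\ref{cor:threshold}
says exactly when this choice is optimal for all $D$. Hence~\eqref{eq:old}
remains optimal in a much larger class of schemes when the noise is low, and
is beaten when the noise is high. If no cell may be left unused, there is a
gain at every noise level (Corollary~\ref{cor:noidle}). The BEC has three
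output symbols, and our results do not apply to it.

Section~\ref{sec:def} sets up the model. Section~\ref{sec:general} proves the
capacity formula, allowing a different channel on each visit.
Sections~\ref{sec:bsc} and~\ref{sec:z} treat the BSC and the $Z$ channel, and
Section~\ref{sec:conc} lists open questions. The proofs of two auxiliary lemmas
are in the appendix.

\section{Definitions and Basic Properties}\label{sec:def}

Logarithms are in base 2, and $\KL(\cdot\|\cdot)$ is the relative entropy. We
identify a distribution on $\{0,1\}$ with the probability that it gives to $1$.

Let $\bW=(W_1,W_2,\ldots)$ be a sequence of channels with a finite input
alphabet $\cX$ and output alphabet $\{0,1\}$. On the $j$-th \emph{visit} to a
cell, the writer picks an action from $\cA_j$, where $\cA_1=\cX$ and
$\cA_j=\cX\cup\{\sk\}$ for $j\ge2$. An action $x\in\cX$ is an \emph{attempt}.
It has cost $c(x)=1$, and the new state of the cell is drawn from
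$W_j(\cdot|x)$, independently of the past. The action $\sk$ has cost $0$ and
keeps the state. We write $K_j(s'|s,a)$ for the probability that action $a$
moves state $s$ to state $s'$.

A \emph{programming scheme} for $n$ cells with maximum delay $T$ consists of
the following.
\begin{itemize}
\item A set of $m\le n$ \emph{used} cells and a \emph{schedule}, which is a
list in which every used cell appears $T$ times. Both are fixed in advance.
\item A writer, which visits the cells according to the schedule. Each action
may depend on the message $M$, on private randomness, and on the outcomes of
all earlier visits to all cells.
\item A reader, which estimates $M$ from the final states $\bY\in\{0,1\}^m$ of
the used cells.
\end{itemize}
The message is uniform on a set of size $2^{nR}$, where $R$ is the rate. The
\emph{average delay} is $\E[N]/n$, where $N$ is the total number of attempts.
A skipped visit counts toward $T$ but not toward $N$.

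Programming in $T$ parallel rounds corresponds to repeating the list
$1,\ldots,m$ a total of $T$ times. Sequential programming corresponds to making
the visits to each cell consecutive. The class $\cP_T$ of~\cite{HYEB19} is a
special case of both. Its members divide the cells into fixed groups, and apply
to each group a scheme $PS_t$ with $0\le t\le T$, which retries a cell until
success or until $t$ attempts were made. The best rate in $\cP_T$ with average
delay at most $D$ is denoted by $F_1(\cdot,D,T)$.

\begin{problem}\label{prob:main}
Given $\bW$, $D>0$, and $T\ge1$, find the supremum $F(\bW,D,T)$ of the rates of
programming schemes with maximum delay $T$ and average delay at most $D$, whose
error probability vanishes as $n\to\infty$.
\end{problem}

We write $T=\infty$ when the number of visits is finite but may grow
arbitrarily with $n$. The unconstrained case is denoted by $T=-1$
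in~\cite{HYEB19}. When all the $W_j$ equal one channel $C$, we write
$F(C,D,T)$.

The next lemma accounts for the unused cells. Call a nonempty compact set $\cR$
of pairs $(d,R)$ with $d\ge1$ \emph{concave} if, for every convex combination
$(d,R)$ of its members, it contains a pair $(d,R')$ with $R'\ge R$. Define
\begin{align*}
E_\cR(D)&=\max\{\beta R:(d,R)\in\cR,\ \beta\in[0,1],\ \beta d\le D\},\\
\Psi_\cR(\lambda)&=\max\{R-\lambda d:(d,R)\in\cR\}.
\end{align*}

\begin{lemma}\label{lem:line}
If $\cR$ is concave, then $E_\cR$ is a concave function. Moreover, for each
$D>0$ there is $0\le\lambda\le E_\cR(D)/D$ such that
\[
\beta\Psi_\cR(\lambda)+\lambda D\le E_\cR(D)\quad\text{for all }\beta\in[0,1].
\]
\end{lemma}
\begin{proof}
To average two choices $(\beta_i,d_i,R_i)$ with weights $\tau_i$, take
$\beta=\sum_i\tau_i\beta_i$ and, if $\beta>0$, combine the pairs with weights
$\tau_i\beta_i/\beta$. Thus $E_\cR$ is concave. It is also nondecreasing, and
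$E_\cR(0)=0$. The slope $\lambda$ of a supporting line at $D$ therefore lies in
$[0,E_\cR(D)/D]$, and every $(d,R)\in\cR$ satisfies
$\beta R\le E_\cR(\beta d)\le E_\cR(D)+\lambda(\beta d-D)$.
\end{proof}

\section{General Binary Channels}\label{sec:general}

In this section we solve Problem~\ref{prob:main} for every $\bW$. Unless noted
otherwise, $T$ is finite.

A \emph{plan} is a collection of random variables $U_1,S_1,\ldots,U_T,S_T$
generated as follows, where $U^j=(U_1,\ldots,U_j)$. The variable $U_1$ takes
finitely many values, and $S_1\sim W_1(\cdot|x(U_1))$ for some function $x$.
For $j=2,\ldots,T$:
\begin{itemize}
\item a bit $U_j$ is drawn from a law that depends only on $(U^{j-1},S_{j-1})$;
\item an action $A_j\in\cA_j$ is chosen as a function of $(U^j,S_{j-1})$;
\item $S_j$ is drawn from $K_j(\cdot|S_{j-1},A_j)$.
\end{itemize}
The delay and the rate of the plan are
\begin{align*}
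d&=1+\sum_{j=2}^T\Pr(A_j\ne\sk),\\
R&=I(U^T;S_T)-\sum_{j=2}^TI(U_j;S_{j-1}|U^{j-1}).
\end{align*}
Let $\cR_T$ be the set of the pairs $(d,R)$ of all plans.

Associate with each plan the triple $(\pi,\gamma,d)$, where $\pi=\Pr(S_T=1)$
and
\begin{equation}\label{eq:gamma}
\gamma=H(S_T|U^T)+\sum_{j=2}^TI(U_j;S_{j-1}|U^{j-1}),
\end{equation}
so that $R=h(\pi)-\gamma$. The triples of the plans with constant $U_1$ form a
compact set, since they depend continuously on finitely many probabilities once
the finitely many functions are chosen. The triple of a general plan is the
average of such triples over $U_1$. Hence the set $\cK$ of all triples is
compact and convex, and by Carath\'eodory's theorem four values of $U_1$
suffice. Since $h$ is concave, $\cR_T$ is a concave set.

Achievability follows by applying Gelfand--Pinsker coding~\cite{GP80,W10} once
in every round. The proof is in the appendix.

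\begin{lemma}\label{lem:ach}
$F(\bW,D,T)\ge E_{\cR_T}(D)$, and this rate can be approached with $T$ parallel
rounds.
\end{lemma}

The converse rests on a property of the plane. It is a form of Pickands'
representation from bivariate extreme value theory~\cite{P81}, and its analogue
in higher dimensions is false; see~\cite{M08}. A proof is included in the
appendix.

\begin{lemma}\label{lem:rep}
Let $\Phi(u)=\sup_{\ell\in L}(\ell_0u_0+\ell_1u_1)$, where
$L\subset[0,\infty)^2$ is nonempty and bounded. There is a finite measure
$\omega$ on $[0,\infty)^2$ such that, for all $u\in(0,\infty)^2$,
\[
\Phi(u)=\int\max\{\xi_0u_0,\xi_1u_1\}\,d\omega(\xi).
\]
\end{lemma}

A \emph{rule} for visit $j\ge2$ is a map $a:\{0,1\}\to\cA_j$. If the rule is
applied to a state with law $\pi$, we denote the law of the new state by
$\pi_{j,a}$ and the expected cost by $c(\pi,a)$. The following theorem turns
inequalities for one cell into a bound for all schemes.

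\begin{theorem}\label{thm:conv}
Let $0<q<1$ and $\lambda\ge0$. Suppose that a number $v_0$ and continuous
functions $v_1,\ldots,v_T$ on $[0,1]$ satisfy:
\begin{enumerate}
\item[(a)] $v_T(\pi)=\KL(\pi\|q)$;
\item[(b)] $v_j+h$ is concave for $1\le j\le T$;
\item[(c)] $v_{j-1}(\pi)\ge v_j(\pi_{j,a})-\lambda c(\pi,a)$ for
$2\le j\le T$, all $\pi$, and all rules $a$;
\item[(d)] $v_0\ge v_1(W_1(1|x))-\lambda$ for all $x\in\cX$.
\end{enumerate}
Then every programming scheme with $m$ used cells and maximum delay $T$
satisfies
\[
I(M;\bY)\le mv_0+\lambda\E[N].
\]
\end{theorem}
\begin{proof}
\emph{Step 1: one cell.} For $u\in(0,\infty)^2$ and $1\le j\le T$, define
\begin{align*}
(\Lambda_ju)_s&=\max_{a\in\cA_j}2^{-\lambda c(a)}\,
u_0^{K_j(0|s,a)}u_1^{K_j(1|s,a)},\\
\log\Phi_j(u)&=\max_{\pi}\big[\langle\pi,\log u\rangle-v_j(\pi)\big],
\end{align*}
where $\langle\pi,\log u\rangle=(1-\pi)\log u_0+\pi\log u_1$. Let also
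$\Phi_0(u)=2^{-v_0}\max\{u_0,u_1\}$. All these maps are nondecreasing in $u$
and homogeneous of degree one. We claim that
\begin{equation}\label{eq:onecell}
\Phi_{j-1}(\Lambda_ju)\le\Phi_j(u),\qquad1\le j\le T.
\end{equation}
For $j\ge2$, let $a$ be a rule that attains both maxima in $\Lambda_ju$. By
(c), for every $\pi$,
\begin{align*}
&\langle\pi,\log\Lambda_ju\rangle-v_{j-1}(\pi)\\
&\quad=\langle\pi_{j,a},\log u\rangle-\lambda c(\pi,a)-v_{j-1}(\pi)\\
&\quad\le\langle\pi_{j,a},\log u\rangle-v_j(\pi_{j,a})\le\log\Phi_j(u).
\end{align*}
For $j=1$, both entries of $\log\Lambda_1u$ equal
$\langle\pi,\log u\rangle-\lambda$, where $\pi=W_1(1|x)$ for a maximizing $x$.
So~\eqref{eq:onecell} follows from (d).

\emph{Step 2: mixtures of maxima.} Let $j\ge1$. By (b) and continuity, $v_j+h$
is the infimum of its affine majorants. Write these as
$-\langle\pi,\log\ell\rangle$, where $\ell$ ranges over a set
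$L_j\subset(0,\infty)^2$. Evaluating at $\pi=0$ and $\pi=1$ shows that $L_j$ is
bounded. Exchanging the two suprema gives
\begin{align*}
\log\Phi_j(u)&=\sup_{\ell\in L_j}\max_\pi
\big[\langle\pi,\log u\rangle+\langle\pi,\log\ell\rangle+h(\pi)\big]\\
&=\sup_{\ell\in L_j}\log(\ell_0u_0+\ell_1u_1).
\end{align*}
Hence Lemma~\ref{lem:rep} provides a measure $\omega_j$ that represents
$\Phi_j$. By (a), $\Phi_T(u)=(1-q)u_0+qu_1$, so we may take $\omega_T$ to
consist of unit masses at $(1-q,0)$ and $(0,q)$. We represent $\Phi_0$ by the
unit mass $\omega_0$ at $(2^{-v_0},2^{-v_0})$.

\emph{Step 3: many cells.} Fix a message $\mu$ and $\eta>0$. Let $P_\mu$ be the
law of $\bY$ given $M=\mu$, and let $Q$ be the law of $m$ independent bits with
parameter $q$. We define positive functions $w_t$ on $\{0,1\}^m$, backward from
\[
w_{mT}(\by)=P_\mu(\by)/Q(\by)+\eta.
\]
If step $t$ of the schedule is the $j$-th visit to cell $i$, let
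\[
w_{t-1}(\by)=\Big(\Lambda_j\big(w_t(\by^{i\to0}),w_t(\by^{i\to1})\big)\Big)_{y_i},
\]
where $\by^{i\to s}$ is $\by$ with its $i$-th entry set to $s$.

Let $\bY_t$ be the vector of states after step $t$, with the dummy value $0$ in
the cells not yet visited, and let $c_t$ be the cost of step $t$. Whatever
action the writer takes,
\[
\E[\log w_t(\bY_t)-\lambda c_t\mid\text{past}]\le\log w_{t-1}(\bY_{t-1}).
\]
Summing over $t$, we get
\begin{equation}\label{eq:dp}
\KL(P_\mu\|Q)-\lambda\E[N|M=\mu]\le\log\max_\by w_0(\by).
\end{equation}

Let $j(k,t)$ be the number of visits to cell $k$ in the first $t$ steps, and
define
\[
J_t=\int\max_{\by}\Big[w_t(\by)\prod_{k=1}^m\xi^{(k)}_{y_k}\Big]
\prod_{k=1}^md\omega_{j(k,t)}(\xi^{(k)}).
\]
By the choice of $\omega_0$ and $\omega_T$,
\begin{align*}
J_0&=2^{-mv_0}\max_\by w_0(\by),\\
J_{mT}&=\sum_\by Q(\by)w_{mT}(\by)=1+\eta.
\end{align*}

We now show that $J_{t-1}\le J_t$. Let step $t$ be the $j$-th visit to cell
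$i$. The measures of all other cells are the same in the two integrals. Fix
$\xi^{(k)}$ for $k\ne i$ and put $b(\by)=\prod_{k\ne i}\xi^{(k)}_{y_k}$, which
does not depend on $y_i$. If $b\equiv0$, both integrands vanish. Otherwise,
define $u,u'\in(0,\infty)^2$ by
\[
u_s=\max_{\by:y_i=s}b(\by)w_t(\by),\quad
u'_s=\max_{\by:y_i=s}b(\by)w_{t-1}(\by).
\]
The integral over $\xi^{(i)}$ equals $\Phi_{j-1}(u')$ in $J_{t-1}$, and
$\Phi_j(u)$ in $J_t$. Since $\Lambda_j$ is homogeneous and nondecreasing,
$b(\by)w_{t-1}(\by)\le(\Lambda_ju)_{y_i}$ for all $\by$. Thus
$u'\le\Lambda_ju$, and~\eqref{eq:onecell} gives $\Phi_{j-1}(u')\le\Phi_j(u)$.
Integrating over the other cells proves $J_{t-1}\le J_t$.

It follows that the right side of~\eqref{eq:dp} is at most
$mv_0+\log(1+\eta)$. Let $\eta\to0$, average over $\mu$, and use
$I(M;\bY)\le\E\,\KL(P_M\|Q)$.
\end{proof}

The smallest functions allowed in Theorem~\ref{thm:conv} match
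Lemma~\ref{lem:ach}. They are built from concave envelopes, in the spirit of
Witsenhausen and Wyner~\cite{WW75}. This gives the main result.

\begin{theorem}\label{thm:main}
For every sequence $\bW$ of channels with a finite input alphabet and binary
output, every $D>0$, and every finite $T\ge1$,
\[
F(\bW,D,T)=\max\ \beta\Big[I(U^T;S_T)-\sum_{j=2}^TI(U_j;S_{j-1}|U^{j-1})\Big],
\]
where the maximum is over all plans and all $\beta\in[0,1]$ with $\beta d\le D$.
Furthermore, $F(\bW,D,\infty)=\lim_{T\to\infty}F(\bW,D,T)$.
\end{theorem}
\begin{proof}
The right side is $E_{\cR_T}(D)$, so by Lemma~\ref{lem:ach} only the converse
is needed. Take $\lambda$ from Lemma~\ref{lem:line}, and fix $0<q<1$. Define
$v_T$ by (a). For $j=T,\ldots,2$, let $v_{j-1}+h$ be the least concave majorant
of
\begin{equation}\label{eq:rec}
\pi\mapsto h(\pi)+\max_a\big[v_j(\pi_{j,a})-\lambda c(\pi,a)\big].
\end{equation}
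Finally, let $v_0=\max_xv_1(W_1(1|x))-\lambda$. These functions are continuous
and satisfy (a)--(d).

The least concave majorant of a continuous function on $[0,1]$ is attained at
each point by a mixture of two points. Hence, for each $\pi$, there are weights
$\tau_0,\tau_1$, laws $\pi^0,\pi^1$ with $\sum_u\tau_u\pi^u=\pi$, and rules
$a^0,a^1$, such that
\begin{multline}\label{eq:split}
v_{j-1}(\pi)=\sum_u\tau_u\big[v_j(\pi^u_{j,a^u})-\lambda c(\pi^u,a^u)\big]\\
-\Big[h(\pi)-\sum_u\tau_uh(\pi^u)\Big].
\end{multline}
We build a plan with constant $U_1$ whose first input attains $v_0$. Given a
value of $U^{j-1}$, apply~\eqref{eq:split} to the conditional law $\pi$ of
$S_{j-1}$. Use Bayes' rule to define $U_j$ so that $U_j=u$ has probability
$\tau_u$ and gives $S_{j-1}$ the law $\pi^u$. Set $A_j=a^{U_j}(S_{j-1})$. The
last bracket in~\eqref{eq:split} then averages to $I(U_j;S_{j-1}|U^{j-1})$.
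Summing over $j$, we find that the triple $(\pi,\gamma,d)$ of this plan
satisfies
\[
v_0=-\pi\log q-(1-\pi)\log(1-q)-\gamma-\lambda d.
\]
The right side is affine in the triple, which lies in the compact convex set
$\cK$, and is convex and continuous in $q$. By Sion's minimax
theorem~\cite{S58}, the infimum over $q$ and the maximum over $\cK$ can be
exchanged. Therefore
\[
\inf_qv_0\le\max_\cK\,[h(\pi)-\gamma-\lambda d]=\Psi_{\cR_T}(\lambda).
\]
Theorem~\ref{thm:conv}, and Lemma~\ref{lem:line} with $\beta=m/n$, now give
\[
I(M;\bY)\le m\Psi_{\cR_T}(\lambda)+\lambda nD\le nE_{\cR_T}(D),
\]
and Fano's inequality completes the converse. This bound holds for every $n$,
and $F$ is nondecreasing in $T$, which proves the statement for $T=\infty$.
\end{proof}

\begin{remark}
For two parallel rounds, the expression in Theorem~\ref{thm:main} is that of
Weissman~\cite{W10}, whose theorem allows any finite alphabets. What is added
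here, for binary cells, is the converse for any number of visits and any fixed
schedule. The theorem includes every sequence of crossover probabilities, as
in~\cite[Sec.~V]{HYEB19}, with the probability indexed by the visit. For the
schemes $PS_t$, the $j$-th attempt takes place on the $j$-th visit.
\end{remark}

\section{The BSC}\label{sec:bsc}

In this section $0<p\le1/2$. We show that for the BSC it suffices to change the
codeword once, after the first round. For $0\le\delta\le p$, define
\begin{align*}
r_T(\delta)&=1-h(p)+h(\delta)-h(p^{T-1}\delta),\\
d_T(\delta)&=1+\delta D_{T-1},
\end{align*}
with $p^\infty=0$ and $D_\infty=1/(1-p)$. Note that $r_T(p)=1-h(p^T)$ and
$d_T(p)=D_T$.

Fix $\lambda\ge0$. For $k\ge0$ and $0\le\delta\le1/2$, let
\begin{align*}
g_k(\delta)&=h(\delta)-h(p^k\delta)-\lambda D_k\delta
=\sum_{i=0}^{k-1}g_1(p^i\delta),\\
\Gamma_k(\delta)&=\max_{0\le\eta\le\delta}g_k(\eta).
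\end{align*}
We have $g_1(0)=0$, $g_1'(0^+)=+\infty$, and
\[
g_1''(\delta)=-\frac{\log e}{\delta}
\Big(\frac1{1-\delta}-\frac p{1-p\delta}\Big)<0.
\]
Thus $g_k$ is strictly concave for $k\ge1$, and so is $r_T$ for $T\ge2$. Each
$\Gamma_k$ is concave and nondecreasing.

\begin{lemma}\label{lem:bellman}
For $k\ge1$ and $0\le\delta\le1/2$, we have:
\begin{enumerate}
\item $\Gamma_{k-1}(\delta)\le\Gamma_k(\delta)$,
\item $g_1(\delta)+\Gamma_{k-1}(p\delta)\le\Gamma_k(\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are immediate for $k=1$, so let $k\ge2$.

For the first claim, let $\eta$ attain $\Gamma_{k-1}(\delta)$. Since
$g_{k-1}(\eta)\ge0$, we have $g_1(p^i\eta)\ge0$ for some $i\le k-2$. Concavity
and $g_1(0)=0$ give $g_1(p^{k-1}\eta)\ge0$, so $g_k(\eta)\ge g_{k-1}(\eta)$.

For the second claim, let $\eta$ attain $\Gamma_{k-1}(p\delta)$. If
$\eta=p\delta$, the left side is $g_k(\delta)$. Otherwise $0<\eta<p\delta$, and
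\[
0=g_{k-1}'(\eta)=\sum_{i=0}^{k-2}p^ig_1'(p^i\eta)\ge D_{k-1}g_1'(\eta).
\]
So $g_1$ is nonincreasing on $[\eta,1/2]$. Since $\eta<\eta/p<\delta$, the left
side is at most
$g_1(\eta/p)+g_{k-1}(\eta)=g_k(\eta/p)\le\Gamma_k(\delta)$.
\end{proof}

\begin{theorem}\label{thm:bsc}
For $0<p\le1/2$, $D>0$, and $1\le T\le\infty$,
\[
F(BSC(p),D,T)=\max_{0\le\delta\le p}
\min\Big\{1,\frac D{d_T(\delta)}\Big\}\,r_T(\delta).
\]
\end{theorem}
\begin{proof}
The case $T=\infty$ follows from the finite case by Theorem~\ref{thm:main},
since $r_T$ and $d_T$ converge uniformly. Let $T$ be finite. The right side is
$E_\cR(D)$ for the concave set
$\cR=\{(d_T(\delta),r_T(\delta)):0\le\delta\le p\}$.

\emph{Achievability.} For $T=1$, use a uniform input. For $T\ge2$, let the
first input $U_1$ be uniform. Write its noise as
$S_1\oplus U_1=Z'\oplus Z''$, where $U_1,Z',Z''$ are independent,
$\Pr(Z''=1)=\delta$, and $\Pr(Z'=1)=(p-\delta)/(1-2\delta)$. If $\delta=p$,
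take $Z'=0$. Let $U_2=U_1\oplus Z'$, and let $U_3,\ldots,U_T$ be constant. On
each visit $j\ge2$, program the value $U_2$ if $S_{j-1}\ne U_2$, and skip
otherwise. This plan has delay $d_T(\delta)$, and
\begin{align*}
I(U^T;S_T)&=1-h(p^{T-1}\delta),\\
I(U_2;S_1|U_1)&=h(p)-h(\delta).
\end{align*}
Its rate is $r_T(\delta)$, and Lemma~\ref{lem:ach} applies.

\emph{Converse.} We apply Theorem~\ref{thm:conv} with $q=1/2$ and
\[
v_j(\pi)=1-h(\delta)+\Gamma_{T-j}(\delta),\qquad\delta=\min\{\pi,1-\pi\}.
\]
Conditions (a) and (b) hold, since $\Gamma_0=0$ and each $\Gamma_k$ is concave
and nondecreasing. Also, $v_j$ is a nonincreasing function of $\delta$. Indeed,
$\Gamma_k$ equals $g_k$ up to a maximizer of $g_k$ and is constant afterwards,
while both $h-g_k$ and $h$ are nondecreasing on $[0,1/2]$.

To check (c), put $k=T-j+1$. For the rule that always skips, (c) is the first
claim of Lemma~\ref{lem:bellman}. Any other rule has $c(\pi,a)\ge\delta$. Every
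action preserves the state with probability at least $p$, so both values have
probability at least $p\delta$ under $\pi_{j,a}$. Hence
\begin{align*}
v_j(\pi_{j,a})-\lambda c(\pi,a)
&\le1-h(p\delta)+\Gamma_{k-1}(p\delta)-\lambda\delta\\
&=1-h(\delta)+g_1(\delta)+\Gamma_{k-1}(p\delta)\\
&\le v_{j-1}(\pi),
\end{align*}
by the second claim. Condition (d) holds with
$v_0=v_1(p)-\lambda=\Psi_\cR(\lambda)$. Thus, for every $\lambda\ge0$,
\begin{equation}\label{eq:bscconv}
I(M;\bY)\le m\Psi_\cR(\lambda)+\lambda\E[N].
\end{equation}
Lemma~\ref{lem:line} and Fano's inequality finish the proof.
\end{proof}

We next compare Theorem~\ref{thm:bsc} with~\eqref{eq:old}. Here
$h'(x)=\log\frac{1-x}x$.

\begin{corollary}\label{cor:threshold}
Let $2\le T\le\infty$, and consider the condition
\begin{equation}\label{eq:crit}
h'(p)-p^{T-1}h'(p^T)\ge\frac{D_{T-1}}{D_T}\big(1-h(p^T)\big),
\end{equation}
which for $T=\infty$ reads $h'(p)\ge1$, that is, $p\le1/3$.
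\begin{enumerate}
\item If~\eqref{eq:crit} holds, then $F=F_1$ for $BSC(p)$ and all $D>0$.
\item If it fails, then $F>F_1$ for all $0<D<D_T$.
\item For every finite $T\ge2$, it holds when $p\le1/5$ and fails when
$p\ge1/3$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\kappa=r_T(p)/D_T>0$. Condition~\eqref{eq:crit} says that
$r_T'(p)\ge\kappa D_{T-1}$. If it holds, concavity gives
\[
r_T(\delta)\le r_T(p)-\kappa D_{T-1}(p-\delta)=\kappa d_T(\delta),
\]
so $F\le\kappa\min\{D,D_T\}=F_1$. If it fails, $r_T/d_T$ has a negative
derivative at $p$. Given $D<D_T$, a value of $\delta$ slightly below $p$ has
$d_T(\delta)\ge D$ and $r_T(\delta)/d_T(\delta)>\kappa$. Hence $F>\kappa D=F_1$.

For $p\le1/5$ we have $h'(p)\ge2$ and
\[
p^{T-1}h'(p^T)\le Tp^{T-1}\log\tfrac1p\le2p\log\tfrac1p\le\tfrac25\log5<1.
\]
The right side of~\eqref{eq:crit} is at most $1$, so~\eqref{eq:crit} holds.

For $p\ge1/3$, put $y=p^T\le1/4$ and $z=\log(1/y)\ge2$. Let $\Delta$ be $1-y$
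times the left side of~\eqref{eq:crit} minus $1-y$ times its right side. Using
$h(y)+(1-y)h'(y)=z$, and then $h(y)\le y(z+\log e)$ and $1/p\ge2$, we get
\begin{align*}
\Delta&=(1-y)h'(p)-1+h(y)-\frac yp(z-1)\\
&\le(1-y)h'(p)-1+y(2+\log e-z).
\end{align*}
If $y\le1/6$, then $h'(p)\le1$ gives $\Delta\le y\log(2e/6)<0$. Otherwise $T=2$
and $p>0.4$. Then $h'(p)<0.6$ and $\Delta<-0.4+\frac14\log e<0$.
\end{proof}

For example, let $p=1/2$, $T=3$, and $D=1.54$. The choice $\delta=0.36$ gives
rate $0.506$, whereas $F_1\approx0.402$. For this $p$ and $T$, $F_1$ stays
below $0.457$ for every $D$.

At low noise, the best way to meet a tight budget is to leave cells unused.
This option is absent from the model of~\cite{BL10}. Without it, parallel
programming helps for every $p$.

\begin{corollary}\label{cor:noidle}
Let $2\le T<\infty$ and $D>1$, and require that all $n$ cells be used. Then the
capacity for $BSC(p)$ is
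\[
\max\{r_T(\delta):0\le\delta\le p,\ d_T(\delta)\le D\}.
\]
For every $0<p\le1/2$ and $1<D<D_T$, this is strictly larger than the best rate
of the schemes in $\cP_T$ that use all cells and have average delay at most $D$.
\end{corollary}
\begin{proof}
The displayed function of $D$ is concave and nondecreasing on $[1,\infty)$. The
converse is~\eqref{eq:bscconv} with $m=n$, where $\lambda$ is the slope of a
supporting line at $D$. For achievability, use the proof of Lemma~\ref{lem:ach}
with $m=n$ and $d_T(\delta)<D$, and then the continuity of $r_T$.

The scheme $PS_t$ has delay $D_t$ and rate $1-h(1-(1-p)D_t)$, which is a convex
function of $D_t$. So mixtures with $1\le t\le T$ lie on or below the
increasing chord from $(1,1-h(p))$ to $(D_T,1-h(p^T))$. The curve
$(d_T(\delta),r_T(\delta))$ has the same endpoints and is strictly concave.
\end{proof}

For $p=0.1$, $T=3$, and $D=1.05$, the two rates in Corollary~\ref{cor:noidle}
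are about $0.792$ and $0.739$.

\section{The $Z$ Channel}\label{sec:z}

In the channel $Z(p)$, $0<p<1$, input $1$ always gives state $1$, and input $0$
gives state $1$ with probability $p$. Theorem~\ref{thm:main} gives its capacity
for all $D$ and $T$. In this section we decide when this capacity exceeds $F_1$
for $T=\infty$.

With a fraction $\alpha$ of ones in the codewords, the scheme $PS_t$, $t\ge1$,
has rate and delay~\cite[Lemma~7]{HYEB19}
\begin{align*}
\cC_t(\alpha)&=h\big((1-\alpha)(1-p^t)\big)-(1-\alpha)h(p^t),\\
D_t(\alpha)&=\alpha+(1-\alpha)D_t.
\end{align*}
Let $\cR_Z=\{(D_\infty(\alpha),h(\alpha)):0\le\alpha\le1\}$, which is a concave
set.

\begin{lemma}\label{lem:zseq}
Let $1\le t<t'\le\infty$ and $s=(1-p^t)/(1-p^{t'})$. Then
$\cC_t(\alpha)\le s\,\cC_{t'}(\alpha)$ and $D_t(\alpha)\ge sD_{t'}(\alpha)$.
Consequently, $F_1(Z(p),D,\infty)=E_{\cR_Z}(D)$.
\end{lemma}
\begin{proof}
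The channel $Z(p^t)$ is a mixture of $Z(p^{t'})$, with weight $s$, and of the
channel whose output is always $1$. The first inequality follows because mutual
information is convex in the channel. The second follows from $D_t=sD_{t'}$ and
$s\le1$. Thus $PS_t$ is no better than $PS_\infty$ applied to a fraction of the
cells, and mixtures do not help since $E_{\cR_Z}$ is concave.
\end{proof}

In particular, the normalized capacity $\max_\alpha\cC_t(\alpha)/D_t(\alpha)$
is nondecreasing in $t$, as conjectured in~\cite[Sec.~IV]{HYEB19}. Note that
$E_{\cR_Z}$ lets $\alpha$ depend on $D$. For large $D$ it therefore exceeds the
expression in~\cite[Cor.~8]{HYEB19}, which keeps $\alpha$ fixed.

\begin{theorem}\label{thm:z}
If $p\le1/2$, then $F(Z(p),D,\infty)=F_1(Z(p),D,\infty)$ for all $D>0$. If
$p>1/2$, then $F(Z(p),D,\infty)>F_1(Z(p),D,\infty)$ for all $0<D\le1$.
\end{theorem}
\begin{proof}
For $\lambda\ge0$, put $\theta_1=2^{-\lambda}$ and
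$\theta_0=2^{-\lambda/(1-p)}=\theta_1^{1+\tau}$, where $\tau=p/(1-p)$. Then
$\Psi_{\cR_Z}(\lambda)=\log(\theta_0+\theta_1)$. Let $\lambda_0$ solve
$\theta_0+\theta_1=1$, so that $E_{\cR_Z}(D)\le\lambda_0D$. The two cases are
distinguished by the inequality
\begin{equation}\label{eq:zcond}
(1-p)\theta_0\theta_1+p\le\theta_1.
\end{equation}

At $\lambda=\lambda_0$, \eqref{eq:zcond} is equivalent to
$\tau(1-\theta_1)\le\theta_1^2$, and also to $\tau\le\theta_1^{1-\tau}$. If
$\tau\le1$ it holds, since $\theta_1\ge1/2$ and $2^{\tau-1}\ge\tau$. It then
holds for all $0\le\lambda\le\lambda_0$, because its left side is convex in
$\theta_1$ and there is equality at $\theta_1=1$. If $\tau>1$ it fails at
$\lambda_0$. Otherwise the first form would give
$1/\theta_1\le1+\theta_1/\tau<e^{1/\tau}$, and hence
$\theta_1^{1-\tau}<e^{1-1/\tau}\le\tau$, contradicting the second form.

Define $\rho(0,1)=1$, $\rho(1,0)=1/(1-p)$, and $\rho(s,s)=0$. Thus
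$2^{-\lambda\rho(s,y)}=\theta_y$ for $s\ne y$.

\emph{The case $p\le1/2$.} Take any plan, and write $S=S_1$ and $Y=S_T$. A
change of state requires an attempt, and an attempt gives state $0$ with
probability at most $1-p$. Hence $d\ge1+\E\rho(S,Y)$. Since $U_j$ depends on
the past only through $(U^{j-1},S_{j-1})$, we have
$I(S;U_j|U^{j-1})\le I(S_{j-1};U_j|U^{j-1})$. So the chain rule
and~\eqref{eq:gamma} give
\[
I(S;Y|U_1)\le I(S;U_2,\ldots,U_T,Y|U_1)\le\gamma.
\]
Therefore
\begin{multline}\label{eq:zbound}
R-\lambda d\le H(Y)+H(S|Y,U_1)-H(S|U_1)\\
-\lambda-\lambda\E\rho(S,Y).
\end{multline}
Let $0\le\lambda\le\lambda_0$. Set $\ell=(0,\theta_1)$ when $x(U_1)=1$, and
$\ell=((1-p)\theta_0,p)$ when $x(U_1)=0$. In both cases
$\sum_s\ell_s2^{-\lambda\rho(s,y)}\le\theta_y$ for $y=0,1$. The only nontrivial
instance of this is~\eqref{eq:zcond}. Gibbs' inequality then gives
\begin{align*}
H(S|Y,U_1)&\le\E[-\log\ell_S+\lambda\rho(S,Y)+\log\theta_Y],\\
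H(Y)&\le\log(\theta_0+\theta_1)-\E\log\theta_Y.
\end{align*}
A direct computation shows that $-\E\log\ell_S=H(S|U_1)+\lambda$.
So~\eqref{eq:zbound} yields $R-\lambda d\le\Psi_{\cR_Z}(\lambda)$. The
multiplier in Lemma~\ref{lem:line} for $\cR_Z$ is at most $\lambda_0$. Hence
$\beta R\le E_{\cR_Z}(D)$ whenever $\beta d\le D$, and $F\le F_1$ by
Theorem~\ref{thm:main} and Lemma~\ref{lem:zseq}. The schemes $PS_T$ with
$T\to\infty$ give the reverse inequality.

\emph{The case $p>1/2$.} Let $\lambda=\lambda_0$ and
$B=(1-p)\theta_0\theta_1+p$, so that $B>\theta_1$. Let $\sigma$ be the law with
$\sigma_0=(1-p)\theta_0\theta_1/B$ and $\sigma_1=p/B$. Take a first input $U_1$
with $\Pr(U_1=1)=\theta_1$. If $U_1=1$, let $U_2=1$. If $U_1=0$, choose $U_2$
so that
\[
\Pr(S_1=s,U_2=1\mid U_1=0)=\eta\sigma_s,
\]
where $\eta\ge0$ is small. Let the other $U_j$ be constant. On all later
visits, program the value $U_2$ exactly when the state differs from it. As
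$T\to\infty$, the quantity $R-\lambda_0d$ tends to
\[
f(\eta)=H(U_2)-I(S_1;U_2|U_1)-\lambda_0\big(1+\E\rho(S_1,U_2)\big).
\]
We have $f(0)=h(\theta_1)-\lambda_0D_\infty(\theta_1)=0$ and
\begin{align*}
\frac{f'(0)}{\theta_0}&=\log\frac{\theta_0}{\theta_1}-\KL(\sigma_1\|p)
+\sigma_0\log\theta_1-\sigma_1\log\theta_0\\
&=\log\frac B{\theta_1}>0.
\end{align*}
So some plan has $R>\lambda_0d$. For $D\le1$, the choice $\beta=D/d$ gives
$F>\lambda_0D\ge F_1$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We determined the capacity of two-state cells that are visited $T$ times in a
fixed order, under a constraint on the average number of attempts. For the BSC,
and for the $Z$ channel with unbounded $T$, we found exactly for which $p$
retrying each cell separately is optimal for all $D$. Two questions remain. The
first concerns cells with three or more states, including the BEC, where
Lemma~\ref{lem:rep} is not available. The second is the variant in which the
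order of visits is adaptive and only the attempts count toward $T$. There the
writer must track the number of attempts left in each cell, so the state is no
longer binary.

\appendices
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:ach}]
We use three standard facts about typical sequences of length
$m$~\cite[Chs.~2 and~3]{EK11}. The typicality parameter is small and increases
slightly with each application.
\begin{itemize}
\item \emph{Covering.} Let $(\mathbf v,\bs)$ be typical for $(V,S)$. Draw
$2^{m\tilde R}$ sequences independently from $P_{U|V}$ given $\mathbf v$, where
$\tilde R>I(U;S|V)$. With probability tending to one, one of them is jointly
typical with $(\mathbf v,\bs)$.
\item \emph{Conditional typicality.} With probability tending to one, a typical
input of a memoryless channel is jointly typical with the output.
\item \emph{Packing.} Take $2^{m\tilde R}$ sequences, each i.i.d.\ $P_U$ and
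independent of $\bs$, where $\tilde R<I(U;S)$. With probability tending to one,
none of them is jointly typical with $\bs$.
\end{itemize}

Fix a plan with $R>0$, a number $0<\beta\le1$ with $\beta d<D$, and
$m=\lfloor\beta n\rfloor$. Given $0<R_1<R$, choose
$R_j>I(U_j;S_{j-1}|U^{j-1})$ for $j\ge2$ such that
$\sum_{j=1}^TR_j<I(U^T;S_T)$. We draw a tree of codewords. For each of
$2^{mR_1}$ messages, draw a root $\bu_1$ i.i.d.\ from $P_{U_1}$. Below each
path $(\bu_1,\ldots,\bu_{j-1})$, draw $2^{mR_j}$ children $\bu_j$
independently, coordinate by coordinate, from $P_{U_j|U^{j-1}}$.

In round~1 the writer programs $x(\bu_1)$, where $\bu_1$ is the root of its
message. In round $j\ge2$ it knows the state vector $\bs_{j-1}$. It moves to a
child $\bu_j$ for which $(\bu_1,\ldots,\bu_j,\bs_{j-1})$ is typical, or to an
arbitrary child if there is none, and applies the actions of the plan to every
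cell. Given the path so far, the children are independent of $\bs_{j-1}$. By
covering, conditional typicality, and induction on $j$, all these tuples and
also $(\bu_1,\ldots,\bu_T,\bs_T)$ are typical with probability tending to one.

The reader looks for the unique message whose tree has a full path that is
jointly typical with $\bs_T$. Each path of a wrong message is i.i.d.\ $P_{U^T}$
and independent of $\bs_T$, so by packing the error probability vanishes.

Hence there are fixed trees for which the total probability of these failures
vanishes. When there is no failure, $N\le m(d+\varepsilon)$, where
$\varepsilon$ tends to zero with the typicality parameters. In any case
$N\le mT$. So $\E[N]\le nD$ for large $n$, and the rate tends to $\beta R_1$.
Let $R_1\to R$. The case $\beta d=D$ follows by approaching $\beta$ from below.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
The function $\varphi(r)=\Phi(1,r)$ is convex, nondecreasing, and Lipschitz on
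$[0,\infty)$. Let $\varphi'$ be its right derivative, and let $\nu$ be the
finite Stieltjes measure of $\varphi'$ on $(0,\infty)$. Then
\[
\varphi(r)=\varphi(0)+\varphi'(0)r+\int\big(\max\{t,r\}-t\big)\,d\nu(t).
\]
The ratio $\varphi(r)/r=\sup_{\ell\in L}(\ell_0/r+\ell_1)$ is nonincreasing, so
$r\varphi'(r)\le\varphi(r)$. Hence
\[
\int_{(0,r]}t\,d\nu(t)=r\varphi'(r)-\varphi(r)+\varphi(0)\le\varphi(0)
\]
for every $r$, and the number $b=\varphi(0)-\int t\,d\nu(t)$ is nonnegative. By
homogeneity,
\[
\Phi(u)=bu_0+\varphi'(0)u_1+\int\max\{tu_0,u_1\}\,d\nu(t).
\]
Take $\omega$ to be the sum of unit masses at $(b,0)$ and $(0,\varphi'(0))$ and
the image of $\nu$ under $t\mapsto(t,1)$.
\end{proof}

\end{document}
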